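\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}

\title{On the Likelihood of Nearly Structured Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a random election is close, in swap distance, to an arbitrary domain restriction defined by forbidden configurations. Trivial cases aside, such a domain has an integer \emph{capacity} $r$: the largest number of grades for which every profile of graded ballots can be completed to an election in the domain. Under Impartial Culture, an election with $n$ voters and $m$ candidates can be moved into the domain by reversing at most an $\eps$-fraction of its pairwise comparisons with probability
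\[\bigl((r+o(1))\cdot e^2\eps/2\bigr)^{nm},\]
provided that $\eps\to0$ and $\eps^{\lceil r/2\rceil}\min(m,n^{1/k})\to\infty$, where $k$ depends only on the domain. The exponent $\lceil r/2\rceil$ is optimal. At the scales $\eps=m^{-\theta}$ with $0<\theta<1$, taking upper limits first in $n$ and then in $m$, the constant $r$ is replaced by a step function. Apart from finitely many $\theta$ its value is an integer between $r$ and $2^{r-1}$, and we find the earliest possible position of every step. For fixed $\eps$ we show that the exponential rate exists. We compute it for all domains of capacity one, including the single-peaked and single-crossing domains, and for the group-separable and value-restricted domains.
\end{abstract}

\section{Introduction}

Most domain restrictions used in social choice theory survive the deletion of voters and candidates. Examples are the single-peaked, single-crossing, Euclidean, group-separable and value-restricted domains. \citet{LL} observed that these \emph{hereditary} domains are the ones that can be defined by forbidden configurations, and began to study their likelihood in general. They proved that a domain with a forbidden two-voter configuration contains at most $m!\,c^{nm}$ of the $(m!)^n$ elections with $n$ voters and $m$ candidates. They closed by asking about other hereditary domains and about the likelihood of being \emph{nearly} single-peaked.

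The second question is the one raised by data. Observed elections seldom satisfy a restriction exactly, so one measures how much they have to be changed. To interpret such a measurement, one has to know how likely a small value is to occur by chance. We measure change by swaps of adjacent candidates, and call an election \emph{$\eps$-close} to a domain if it can be moved into the domain by reversing at most an $\eps$-fraction of its pairwise comparisons.

Exact counts give the wrong idea of the answer. For fixed $m$, the numbers of single-peaked and of group-separable elections both grow like $(2^{m-1})^n$. For value-restricted elections the base is the size of the largest Condorcet domain, which exceeds $2.1^m$ for large $m$ \citep{Fishburn}. We show that a few swaps per voter and candidate change this picture. Up to a factor $e^{o(nm)}$, nearly single-peaked elections are no more frequent than nearly unanimous ones, whereas nearly group-separable and nearly value-restricted elections are both $2^{nm}$ times as frequent. The numbers $1$ and $2$ are instances of a parameter that is defined for every hereditary domain and is always an integer.

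All of the following results concern hereditary domains that contain elections of every size but do not contain all elections.
\begin{itemize}
\item \emph{Structure:} The capacity $r$ of a domain can be read off from its forbidden configurations (Proposition~\ref{prop:riffle}). At any fixed resolution, the domain is covered by $e^{o(nm)}$ templates, each of which offers every voter at most $r$ positions for every candidate (Theorem~\ref{thm:templates}).
\item \emph{The main theorem:} Under Impartial Culture, the probability of being $\eps$-close to the domain is $((r+o(1))e^2\eps/2)^{nm}$ whenever $\eps\to0$ and $\eps^{\lceil r/2\rceil}\min(m,n^{1/k})\to\infty$, with $k$ depending on the domain (Theorem~\ref{thm:main}). For single-peaked, single-crossing, group-separable and value-restricted elections with $n\ge m^3$, the second condition only says that the number of swaps per voter and candidate tends to infinity.
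\item \emph{Finer scales:} For $\eps=m^{-\theta}$, with upper limits taken first in $n$ and then in $m$, the constant may exceed $r$. It is still an integer for all but finitely many $\theta\in(0,1)$, and it is at most $2^{r-1}$ (Theorem~\ref{thm:steps}). For each $s$ we determine the scale from which on a domain of capacity $r$ can attain the constant $s$ (Theorems~\ref{thm:steps} and~\ref{thm:sharp}). In particular, the exponent $\lceil r/2\rceil$ cannot be lowered.
\item \emph{Fixed distances:} For every $\eps>0$ the $nm$-th root of the probability converges as $n,m\to\infty$ (Theorem~\ref{thm:fixed}). We give the limit explicitly for every domain of capacity one and every domain of value-restricted elections (Theorem~\ref{thm:exact}).
\item \emph{Mallows model:} For every dispersion parameter, a large Mallows election is asymptotically no closer to a domain of capacity one than to its reference vote (Theorem~\ref{thm:mallows}).
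\end{itemize}

\paragraph{Related work.}
Exactly structured elections have been counted by \citet{LL}, \citet{CF} and \citet{Karpov}, among others; see the survey of \citet{ELP}. Swap distance to a domain has mainly been studied from the algorithmic side \citep{FHH,ErLP,NearGS}. \citet{Outer,OuterCD} investigate the \emph{expected} distance of a random vote from particular sets of votes. We know of no earlier result that determines the probability of an atypically small distance, even for the single-peaked domain.

Our main theorem is modelled on the theorem of \citet{ES} and on its counterpart for hereditary graph properties \citep{Alekseev,BT}, in which a single integer also determines the exponential growth. For families of vectors over a fixed alphabet, integer growth rates go back to \citet{KM} and \citet{HY}. The covering lemma that we use is due to \citet{HY}, in the form given by \citet{GMRT} following \citet{AHHM}. Our alphabets are ordered and grow with $m$, and this is what produces the thresholds. We handle them by repeatedly doubling the alphabet, as \citet{Klazar} does for permutation patterns, and with ideas from the work of \citet{Nivasch} on formation-free sequences. Such sequences were applied to sets of permutations of bounded VC-dimension by \citet{CK}, continuing work of \citet{Raz}.

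\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:general} contains the structure theorem. We prove the main theorem in Section~\ref{sec:main}, and treat finer scales in Section~\ref{sec:fine}, fixed distances in Section~\ref{sec:fixed} and the Mallows model in Section~\ref{sec:mallows}. Sections~\ref{sec:num} and~\ref{sec:concl} give numerical values and open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Elections and domains.}
Let $[m]=\{1,\dots,m\}$. An \emph{$(n,m)$-election} is a tuple $E=(V_1,\dots,V_n)$ of total orders, called votes, on the candidate set $[m]$. We write $V\colon ab$ if $V$ ranks $a$ above $b$. An election is \emph{contained} in another if it arises from it by deleting and reordering voters and by deleting and renaming candidates. A \emph{domain} is a set $\Pi$ of elections that is closed under containment. Equivalently, $\Pi$ consists of the elections that contain no member of some set $\Gamma$ of forbidden configurations \citep{LL}.

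A domain is \emph{proper} if it contains an $(n,m)$-election for all $n$ and $m$ but does not contain all elections. Any other domain either contains everything or is empty once $n$ and $m$ are large. By the pigeonhole principle, a proper domain contains all unanimous elections. The notation $n,m\to\infty$ means $\min(n,m)\to\infty$.

An election is \emph{value-restricted} \citep{Sen} if among any three candidates there is one that is never first, never second or never last of the three. Allowing only one of these options gives the \emph{best-}, \emph{medium-} and \emph{worst-restricted} elections. For the other classical domains we refer to \citet{ELP}.

\paragraph{Swap distance.}
Let $\kappa(V,W)$ be the number of pairs of candidates on which the votes $V$ and $W$ disagree. For $(n,m)$-elections $E$ and $E'$ put
\[\delta(E,E')=\frac{\sum_{i}\kappa(V_i,V_i')}{n\binom m2},\]
and let $\delta(E,\Pi)$ be the minimum of $\delta(E,E')$ over the $(n,m)$-elections $E'\in\Pi$.

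Fix a vote $W$. The \emph{code} of $V$ is the vector $(y_1,\dots,y_m)$, where $y_j$ counts the candidates that are above the $j$-th candidate of $W$ in $W$ and below it in $V$. This is a bijection between votes and integer vectors with $0\le y_j<j$, and $\kappa(V,W)=\sum_jy_j$.

\paragraph{Probabilities.}
Under \emph{Impartial Culture} (IC) the votes are independent and uniformly distributed. For a domain $\Pi$ that is clear from the context and a fixed election $E_0$, let
\[p(n,m,\eps)=\PP\bigl(\delta(E,\Pi)\le\eps\bigr),\qquad b(n,m,\eps)=\PP\bigl(\delta(E,E_0)\le\eps\bigr).\]
The second quantity does not depend on $E_0$. For $\eps>0$ we define $\lambda(n,m,\eps)$ by
\[p(n,m,\eps)=\bigl(\lambda(n,m,\eps)\cdot e^2\eps/2\bigr)^{nm}.\]
The following estimates are standard; compare \citet{BM} and \citet{Starr}.

\begin{lemma}\label{lem:ball}
We have $b(n,m,\eps)\le\bigl(e^2(\eps/2+1/m)\bigr)^{nm}$. For fixed $\eps>0$ and $n,m\to\infty$, the root $b(n,m,\eps)^{1/(nm)}$ converges to
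\begin{equation}\label{eq:rho}
\rho_0(\eps)=\inf_{\beta>0}\exp\left(\frac{\beta\eps}2+\int_0^1\ln\frac{1-e^{-\beta x}}{\beta x}\,dx\right).
\end{equation}
The function $\rho_0$ is positive and continuous, and $\rho_0(\eps)\sim e^2\eps/2$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $N=nm$ and $w=\eps n\binom m2$. At most $\binom{\lfloor w\rfloor+N}{N}\le(e(w/N+1))^N$ vectors of $N$ non-negative integers have sum at most $w$. Together with $m!\ge(m/e)^m$, this gives the first claim.

Under IC all $N$ code entries are independent and uniform on their ranges. If $Y$ is their sum, then for every real $\beta$ the quantity $N^{-1}\ln\mathbb E\,e^{-\beta Y/m}$ converges to the integral in~\eqref{eq:rho}, which is differentiable in $\beta$. The G\"artner--Ellis theorem \citep[Theorem~2.3.6]{DZ} gives the limit.

The integral lies between $1-\ln\beta-\pi^2/(6\beta)$ and $1-\ln\beta$, and it is at least $-\beta/4$ by Jensen's inequality. Since $\beta\eps/2+1-\ln\beta$ has minimum $\ln(e^2\eps/2)$, attained at $\beta=2/\eps$, positivity and the asymptotics follow. Finally, $\ln\rho_0$ is finite and concave, hence continuous.
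\end{proof}

\section{A general result based on graded ballots}\label{sec:general}

To within a small swap distance, a vote is determined by the rough position of each candidate. We therefore study a domain through the rough positions that it permits.

\subsection{The capacity of a domain}

A \emph{cell} is a pair of a voter and a candidate. A \emph{$q$-grade profile} is a map $g\colon[n]\times[m]\to[q]$, where smaller grades are better. An election \emph{refines} $g$ if $g(i,a)<g(i,b)$ implies $V_i\colon ab$. The profile is \emph{consistent} with $\Pi$ if some election in $\Pi$ refines it. For $q=2$ this notion appears in \citet{EL}. Let $G(n,m,q)$ be the set of consistent $q$-grade profiles. We use two facts throughout.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item Consistency is preserved by deleting voters or candidates and by applying a non-decreasing map to the grades.
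\item Every election $E$ refines a $q$-grade profile all of whose refinements are within distance $1/q$ of $E$.
\end{enumerate}
For (G2), cut each vote into $q$ consecutive parts of size at most $\lceil m/q\rceil$. Each candidate then shares its grade with at most $(m-1)/q$ others.

\begin{definition}
The \emph{capacity} of a proper domain is the largest $r$ such that all $r$-grade profiles, of all sizes, are consistent with it. A \emph{witness} is an $(r+1)$-grade profile that is not consistent.
\end{definition}

The capacity is at least one. It is finite, because the ranks in an election outside $\Pi$ form an inconsistent profile.

For $\sigma\in\{+,-\}^r$, call an election a \emph{$\sigma$-riffle} if there is an order of the candidates, the axis, such that every vote is a concatenation of $r$ possibly empty segments, where the $j$-th segment follows the axis if $\sigma_j=+$ and its reverse if $\sigma_j=-$.

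\begin{proposition}\label{prop:riffle}
Let the proper domain $\Pi$ be defined by the forbidden configurations $\Gamma$. Its capacity is the largest $r$ for which there is a $\sigma\in\{+,-\}^r$ such that no member of $\Gamma$ is a $\sigma$-riffle.
\end{proposition}

\begin{proof}
The $\sigma$-riffles form a domain, so the condition on $\sigma$ says that $\Pi$ contains all of them. In that case every $r$-grade profile is consistent.

Conversely, let all $r$-grade profiles be consistent, and fix $t$. By the Erd\H os--Szekeres theorem there is a $B$ such that any $r$ total orders on $[B]$ are all monotone on some $t$-subset. Let $M$ be large. For every $rB$-subset $X$ of the candidate set $[M]$, index the elements of $X$ in increasing order by the pairs of $[B]\times[r]$ in lexicographic order. Introduce $t\cdot M!$ voters who give grade $j$ to the element of $X$ with index $(i,j)$, for all $i$ and $j$, and grade $1$ to all other candidates. Refine the resulting profile to an election in $\Pi$. For each $X$, at least $t$ of its voters cast the same vote $V_X$.

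Colour $X$ by the order that $V_X$ induces on the index set. By Ramsey's theorem there is a set $H$ of $(t+1)(rB+1)$ candidates whose $rB$-subsets all have the same colour. Choose $i_1<\dots<i_t$ such that this colour orders $(i_1,j),\dots,(i_t,j)$ monotonically for each $j$, and let $\sigma_j$ record the direction. Choose $c_1<\dots<c_t$ in $H$ with at least $rB$ elements of $H$ before $c_1$, after $c_t$ and between any two of them.

For every $f\colon[t]\to[r]$ there is an $X\subseteq H$ in which each $c_u$ has index $(i_u,f(u))$. On $c_1,\dots,c_t$, the vote $V_X$ is the $\sigma$-riffle vote that puts $c_u$ into segment $f(u)$. So $\Pi$ contains all $\sigma$-riffles with at most $t$ voters and $t$ candidates. Some $\sigma$ occurs for infinitely many $t$.
\end{proof}

\begin{example}\label{ex:classical}
The six non-constant $2$-grade ballots on three candidates force each candidate to be first in some vote and last in another. This is impossible in best- and worst-restricted elections, hence in single-peaked and 1D Euclidean ones. It is also impossible in single-crossing elections, where the middle candidate of the first vote is never first or never last. All these domains have capacity one and a witness with three candidates.

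In a $(+,-)$-riffle, the member of a set of candidates that comes first on the axis is ranked first or last within this set by every voter. Such elections are group-separable, hence medium- and value-restricted. The Condorcet cycle $(abc,bca,cab)$ is not value-restricted. So these three domains have capacity two and a witness with three candidates.

Higher dimensions do not increase the capacity. The $d$-Euclidean domain has capacity one, since balls in $\mathbb R^d$ cannot cut out all subsets of $d+2$ points. The same holds for the hereditary form of the $d$-dimensional single-peaked domain \citep{ELP}, in which $b$ is never ranked below both $a$ and $c$ if it lies between them on all $d$ axes. Indeed, by the Erd\H os--Szekeres theorem every large candidate set contains such a triple, and then no vote ranks $a$ and $c$ above all other candidates.
\end{example}

\subsection{A covering lemma}

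A family $F\subseteq\prod_{j\in J}L_j$ \emph{shatters} $S\subseteq J$ if its projection to $S$ is all of $\prod_{j\in S}L_j$. The next lemma is a version of Theorem~1.2 of \citet{GMRT}. We include their argument because our sets $L_j$ differ in size.

\begin{lemma}\label{lem:cover}
Let $|J|\le N$ and $2\le|L_j|\le s$ for all $j\in J$. Suppose that $F\subseteq\prod_jL_j$ shatters no set of more than $xN$ coordinates. Then $F$ is covered by at most $\exp(3\sqrt s\,x^{1/4}N)$ products $\prod_jL_j'$ in which every $L_j'$ is a non-empty proper subset of $L_j$.
\end{lemma}

\begin{proof}
For every $y\ge0$, the set $J$ has at most $\exp(2\sqrt y\,N)$ subsets of size at most $yN$. This is trivial for $y>1$, and otherwise follows from $y\ln(e/y)\le2\sqrt y$.

For $H\subseteq F$ let $\operatorname{sh}(H)$ be the number of sets shattered by $H$, with $\operatorname{sh}(\emptyset)=0$. Let $H_{j,y}$ consist of the members of $H$ whose $j$-th coordinate is $y$. A set $S$ shattered by some $H_{j,y}$ omits $j$ and is shattered by $H$. If $S$ is shattered by $H_{j,y}$ for all $y\in L_j$, then $H$ also shatters $S\cup\{j\}$. Hence $\sum_y\operatorname{sh}(H_{j,y})\le(|L_j|-1)\operatorname{sh}(H)$, and we can fix a value $y=y(H,j)$ with $\operatorname{sh}(H_{j,y})\le(1-1/s)\operatorname{sh}(H)$.

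Given $f\in F$, start with $H=F$ and go through the coordinates in a fixed order. At coordinate $j$ let $y=y(H,j)$. If $f_j\ne y$, put $L_j'=L_j\setminus\{y\}$. Otherwise call $j$ a \emph{hit}, put $L_j'=\{y\}$ and replace $H$ by $H_{j,y}$. The resulting product contains $f$ and is determined by the set of hits. Since $f$ stays in $H$, there are at most $s\ln\operatorname{sh}(F)\le2s\sqrt x\,N$ hits. So at most $\exp(2\sqrt{2s}\,x^{1/4}N)$ products arise.
\end{proof}

\subsection{Covering a domain by templates}

A \emph{template of width $s$} assigns to every cell a non-empty \emph{list} of at most $s$ grades. It \emph{covers} the profiles that take each grade from the corresponding list. Call a set $S$ of cells \emph{$s$-shattered at resolution $q$} if its cells can be given $s$-element lists in $[q]$ such that every choice from these lists extends to a profile in $G(n,m,q)$. Let $x_s(q)$ be the largest size of an $(s+1)$-shattered set at resolution $q$, divided by $nm$. This quantity is non-decreasing in $q$.

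\begin{lemma}\label{lem:doubling}
For all $s\ge1$ and $q=2^j$, the set $G(n,m,q)$ is covered by at most
\[\exp\Bigl(5s^{3/2}\,nm\sum_{i=1}^jx_s(2^i)^{1/4}\Bigr)\]
templates of width $s$.
\end{lemma}

\begin{proof}
For $q=1$ one template suffices. If $g\in G(n,m,q)$, then $\lceil g/2\rceil\in G(n,m,q/2)$ by (G1). Take the templates for $q/2$ and replace each grade $y$ by $2y-1$ and $2y$. The resulting templates have width $2s$ and cover $G(n,m,q)$.

For each of them, let $J$ be the set of cells whose list has more than $s$ elements, and let $F$ be the projection to $J$ of the consistent profiles that it covers. Every set shattered by $F$ is $(s+1)$-shattered. Lemma~\ref{lem:cover} thus replaces the template by at most $\exp(3\sqrt{2s}\,x_s(q)^{1/4}nm)$ templates in which all lists of cells in $J$ are shorter. After $s$ such rounds all templates have width $s$.
\end{proof}

\begin{theorem}\label{thm:templates}
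Let $\Pi$ be a proper domain of capacity $r$ that has a witness with $l$ voters and $k$ candidates. Put $h=\lceil r/2\rceil$ and $\mu=\min(m,n^{1/k})$. There is a constant $K=K(r,k,l)$ such that, for all $n$, $m$ and $q$, the set $G(n,m,q)$ is covered by at most $\exp\bigl(K(q^h/\mu)^{1/4}nm\bigr)$ templates of width $r$. In particular, for $q\ge r$,
\[r\le|G(n,m,q)|^{1/(nm)}\le r\exp\bigl(K(q^h/\mu)^{1/4}\bigr).\]
\end{theorem}

\begin{proof}
Consider an $(r+1)$-shattered set at resolution $q$. As in \citet[Lemma~5.10]{Nivasch}, we record every second element of a list: the \emph{signature} of a cell with list $y_1<\dots<y_{r+1}$ is $(y_2,y_4,\dots,y_{2h})$. It determines a non-decreasing map $\psi\colon[q]\to[r+1]$ with $\psi(y_j)=j$ for all $j$. Namely, send $y_{2i}$ to $2i$, the grades below $y_2$ to $1$, those strictly between $y_{2i}$ and $y_{2i+2}$ to $2i+1$, and those above $y_{2h}$ to $r+1$.

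Suppose that all $lk$ cells formed by some $l$ voters and $k$ candidates belong to the shattered set and have the same signature. Then there is a consistent $g$ such that $\psi\circ g$ equals the witness on these cells, contradicting (G1). By the theorem of \citet{KST}, a set of cells without such an $l\times k$ rectangle has size at most
\[(k-1)n+(l-1)^{1/k}mn^{1-1/k}\le(k+l)\,nm/\mu .\]
There are at most $q^h$ signatures, so $x_r(q)\le(k+l)q^h/\mu$. Round $q$ up to a power of two and apply Lemma~\ref{lem:doubling}; the sum is bounded by a geometric series. The last assertion follows because a template of width $r$ covers at most $r^{nm}$ profiles, and all $r$-grade profiles are consistent.
\end{proof}

For $r\le2$ the theorem reaches the resolution $q=m$, and so it also counts exactly structured elections. With many voters, this extends the bound of \citet{LL} to domains that forbid no two-voter configuration. For value-restricted elections it can also be deduced from \citet{Raz}.

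\begin{corollary}
If $r\le2$ and $n\ge m^k$, then $\Pi$ contains at most $c^{nm}$ elections with $n$ voters and $m$ candidates, where $c$ depends only on $\Pi$. This fails for some domain of capacity three.
\end{corollary}

\begin{proof}
An election is the only refinement of the $m$-grade profile given by its ranks, and $|G(n,m,m)|\le(2e^K)^{nm}$. For the second claim, take the elections in which no four candidates appear in all $24$ orders. This domain has capacity at most three. \citet[Theorem~1.2]{CK} construct a set of $(\alpha(m)/2-O(1))^m$ votes with this property, where $\alpha$ is the inverse Ackermann function. So no bound $c^{nm}$ holds, and by the first claim the capacity is exactly three.
\end{proof}

\section{Small distances under Impartial Culture}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a proper domain of capacity $r$ that has a witness with $k$ candidates. If $\eps\to0$ and $\eps^{\lceil r/2\rceil}\min(m,n^{1/k})\to\infty$, then
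\[p(n,m,\eps)=\Bigl((r+o(1))\cdot\frac{e^2\eps}{2}\Bigr)^{nm}.\]
\end{theorem}

The proof compares $\lambda(n,m,\eps)$ with the number of consistent profiles at resolutions on either side of $1/\eps$.

\begin{lemma}\label{lem:compare}
For every proper domain the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\lambda(n,m,\eps)\le\bigl(1+\frac1{q\eps}+\frac2{m\eps}\bigr)\,|G(n,m,q)|^{1/(nm)}$.
\item If $q\eps\to0$ and $q/m\to0$, then $\lambda(n,m,\eps)\ge(1-o(1))\,|G(n,m,q)|^{1/(nm)}$, uniformly in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $g\in G(n,m,q)$ fix a refinement $E_g\in\Pi$. By (G2), every $(n,m)$-election in $\Pi$ is within distance $1/q$ of some $E_g$. Hence
\begin{equation}\label{eq:union}
p(n,m,\eps)\le|G(n,m,q)|\cdot b(n,m,\eps+1/q),
\end{equation}
and (i) follows from Lemma~\ref{lem:ball}.

For (ii), put $N=nm$ and $w=\eps n\binom m2$. Fix $g$. We count the elections that refine $g$ and are within $w$ swaps of $E_g$. For a cell $z$, let $j_z$ be the position of its candidate in $E_g$ among the candidates to whom its voter gives the same grade. Taking codes separately within each grade, the refinements of $g$ correspond to the vectors $(y_z)$ with $0\le y_z<j_z$, and the number of swaps to $E_g$ is $\sum_zy_z$.

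At least $w^N/N!$ vectors $(u_z)$ of non-negative integers have sum at most $w$, as one sees by rounding down the points of a simplex. Divide with remainder: $u_z=j_zv_z+y_z$. Then $\sum_zy_z\le w$ and $\sum_zj_zv_z\le w$. Each value of $j_z$ occurs at most $qn$ times, so for every $t>0$ the number of possible vectors $(v_z)$ is at most
\[e^{tw}\prod_{j\ge1}(1-e^{-tj})^{-qn}\le\exp\Bigl(tw+\frac{\pi^2qn}{6t}\Bigr).\]
For the best $t$ this is at most $\exp(2N\sqrt{q\eps})=e^{o(N)}$. Thus at least $e^{-o(N)}w^N/N!$ vectors $(y_z)$ occur.

An election refines $\binom{m+q-1}{q-1}^n=e^{o(N)}$ profiles with $q$ grades. Summing over $g$ and using Stirling's formula, we obtain
\[p(n,m,\eps)\ge|G(n,m,q)|\,\frac{w^N}{N!\,(m!)^n}\,e^{-o(N)}=|G(n,m,q)|\Bigl(\frac{e^2\eps}2\Bigr)^Ne^{-o(N)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ and $\mu$ be as in Theorem~\ref{thm:templates}. By assumption $\eps\mu^{1/h}\to\infty$, so $\eps m\to\infty$. Lemma~\ref{lem:compare}(ii) with $q=r$ gives $\lambda\ge r-o(1)$. For the upper bound take $q=\lceil(\mu^{1/h}/\eps)^{1/2}\rceil$. Then $q\eps\to\infty$ and $q^h/\mu\to0$, so Lemma~\ref{lem:compare}(i) and Theorem~\ref{thm:templates} give $\lambda\le r+o(1)$.
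\end{proof}

With Example~\ref{ex:classical} we obtain the answer for the classical domains.

\begin{corollary}
Let $\eps\to0$ and $\eps\min(m,n^{1/3})\to\infty$. An IC election is $\eps$-close to the single-peaked, single-crossing, 1D Euclidean, best-restricted or worst-restricted domain with probability $((1+o(1))e^2\eps/2)^{nm}$ in each case. For the group-separable, medium-restricted and value-restricted domains the probability is $((1+o(1))e^2\eps)^{nm}$.
\end{corollary}

If $\eps m\to0$, then $p\ge(m!)^{-n}$ gives $\lambda\to\infty$ for every proper domain. So the exponent $\lceil r/2\rceil$ in Theorem~\ref{thm:main} is optimal for $r\le2$. The next section shows that it is optimal for all $r$.

\section{Finer scales}\label{sec:fine}

We now go beyond the range of Theorem~\ref{thm:main}, for elections with very many voters. For $0<\theta<1$ let
\[\lambda_\Pi(\theta)=\limsup_{m\to\infty}\ \limsup_{n\to\infty}\ \lambda(n,m,m^{-\theta}).\]
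The scales at which this function can increase are described by a finite optimization problem.

\begin{definition}
Let $s>r\ge1$. Consider rooted binary trees with $s-1$ nodes, in which each node may have a left child, a right child, both or neither. Give the nodes non-negative weights such that every path starting at the root has weight at most one. An \emph{$r$-subtree} is a connected set of $r$ nodes that contains the root. Let $h(r,s)$ be the maximum, over all such trees and weights, of the smallest weight of an $r$-subtree.
\end{definition}

For each tree this is a linear program, so the maximum is attained by rational weights. Putting weight one on the root shows that $h(r,s)\ge1$. Moreover,
\begin{equation}\label{eq:h}
h(r,r+1)=\lceil r/2\rceil,\qquad\text{and}\qquad h(r,s)>1\iff s\le2^{r-1}.
\end{equation}
For $s=r+1$ the only $r$-subtree is the whole tree. Its largest possible weight is its number of leaves, and the largest number of leaves is $\lceil r/2\rceil$. If $s>2^{r-1}$, then every tree has a path of $r$ nodes starting at the root, which is an $r$-subtree of weight at most one. If $s\le2^{r-1}$, then some tree has no such path, and we can give every node the weight $1/(r-1)$.

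\begin{theorem}\label{thm:steps}
Let $\Pi$ be a proper domain of capacity $r$.
\begin{enumerate}[label=(\roman*)]
\item The function $\lambda_\Pi$ is non-decreasing and takes values in $[r,2^{r-1}]$. Its value is an integer for all but at most $2^{r-1}-r$ values of $\theta$.
\item If $s>r$ is an integer and $\theta<1/h(r,s)$, then $\lambda_\Pi(\theta)\le s-1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For all integers $r<s\le2^{r-1}$ there is a proper domain $\Pi$ of capacity $r$ such that $\lambda(n,m,\eps)\ge s-o(1)$, uniformly in $n$, whenever $m\to\infty$ and $\eps\,m^{1/h(r,s)}\to0$. In particular, $\lambda_\Pi(\theta)\ge s$ for $1/h(r,s)<\theta<1$.
\end{theorem}

For instance, every domain of capacity three has $\lambda_\Pi(\theta)=3$ for $\theta<1/2$. Some such domain has $\lambda_\Pi(\theta)=4$ for $\theta>1/2$, and none exceeds $4$.

An \emph{$(m,q,s)$-system} assigns an $s$-element list in $[q]$ to each of $m$ candidates. It is \emph{free} for $\Pi$ if every profile in which all voters choose their grades from these lists is consistent, whatever the number of voters. The next lemma bounds the size of free systems. For $s=r+1$ and for $s>2^{r-1}$ it follows from bounds of \citet{Nivasch} on formation-free sequences.

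\begin{lemma}\label{lem:free}
Let $\Pi$ have capacity $r$ and a witness with $k$ candidates. If $s>r$, $q=2^j$ and there is a free $(m,q,s)$-system, then $m\le4^sk\,(qj^s)^{h(r,s)}$.
\end{lemma}

\begin{proof}
The \emph{dyadic intervals} are those obtained from $[q]$ by repeated halving. Given a list with at least two elements, take the smallest dyadic interval containing it, cut the list at the middle of this interval, and continue with both parts. This yields a binary tree whose $s-1$ nodes are labelled by dyadic intervals. The $s-1$ cuts lie in different gaps of the list. There are at most $4^s$ unlabelled trees, so some $m'\ge m/4^s$ candidates have the same one.

Choose one of these candidates uniformly at random. For a node $v$, let $X_v$ be the sequence of labels on the path from the root to $v$. There are fewer than $q$ possible labels, and each is contained in at most $j$ dyadic intervals. So $X_v$ takes at most $qj^s$ values. Let $w_v$ be the entropy of $X_v$ conditioned on $X_u$, where $u$ is the parent of $v$; at the root take the unconditional entropy. By the chain rule, every path starting at the root has weight at most $\ln(qj^s)$. By the definition of $h(r,s)$, some $r$-subtree $U$ has weight at most $h(r,s)\ln(qj^s)$.

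Suppose that $k$ of the $m'$ candidates have the same labels at all nodes of $U$. The corresponding $r$ cuts divide $[q]$ into $r+1$ intervals, each of which meets all $k$ lists. Since the system is free, (G1) then makes the witness consistent, which is impossible. So every value of $(X_v)_{v\in U}$ has probability less than $k/m'$, and the entropy of this tuple is at least $\ln(m'/k)$. This entropy is at most the weight of $U$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
Let $s(m,q)$ be the largest $s$ for which a free $(m,q,s)$-system exists, and put
\[S(\theta)=\limsup_{m\to\infty}s(m,\lfloor m^\theta\rfloor).\]
The function $S$ is non-decreasing and at least $r$. By Lemma~\ref{lem:free}, $S(\theta)<s$ whenever $s>r$ and $\theta<1/h(r,s)$. By~\eqref{eq:h}, the values of $S$ on $(0,1)$ are therefore integers in $[r,2^{r-1}]$, and $S$ has at most $2^{r-1}-r$ discontinuities. Both parts of the theorem now follow from the inequalities
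\[S(\theta_1)\le\lambda_\Pi(\theta)\le S(\theta_2)\qquad\text{for }0<\theta_1<\theta<\theta_2<1.\]

The first inequality follows from Lemma~\ref{lem:compare}(ii) with $q=\lfloor m^{\theta_1}\rfloor$, since $|G(n,m,q)|\ge s(m,q)^{nm}$.

For the second, put $s=S(\theta_2)$ and fix $\theta'\in(\theta,\theta_2)$. Let $q$ be the power of two in $[m^{\theta'},2m^{\theta'})$, and let $m'=\lceil q^{1/\theta_2}\rceil$. Then $m'/m=O(m^{-c})$ for some $c>0$. For large $m$ we have $s(m',q)\le s$. So each of the finitely many $(m',q,s+1)$-systems admits an inconsistent profile. Choose one for each system, and let $l'$ bound their numbers of voters.

Consider an $(s+1)$-shattered set at resolution $q$. From each voter with at least $m'$ cells in this set, select $m'$ cells. This gives $m'$ candidates together with their lists. The same candidates and lists cannot be selected for $l'$ voters, since one of the chosen profiles would then be consistent. Hence the number of voters with at least $m'$ cells is bounded independently of $n$, and $x_s(q)\le2m'/m$ for large $n$. Lemma~\ref{lem:doubling} yields
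\[\limsup_{n\to\infty}|G(n,m,q)|^{1/(nm)}\le s\exp\bigl(O(m^{-c/4}\ln m)\bigr).\]
Since $qm^{-\theta}\to\infty$ and $m^{1-\theta}\to\infty$, Lemma~\ref{lem:compare}(i) gives $\lambda_\Pi(\theta)\le s$.
\end{proof}

The matching construction turns an optimal weighted tree into a system. Its candidates are the words of a Reed--Solomon code.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $h=h(r,s)$, so $h>1$. Take an optimal tree with rational weights $w_v$, and a positive integer $D$ such that all $Dw_v$ are integers. Let $P$ be a large prime. Choose pairwise disjoint sets $Z_v\subseteq\mathbb F_P$ with $|Z_v|=Dw_v$. The candidates are the $P^{Dh}$ polynomials over $\mathbb F_P$ of degree less than $Dh$.

For a set $B$ of candidates and a node or missing child $v$, we define lists $A(v,B)$ recursively. If $v$ is missing, all members of $B$ receive the same single grade. Otherwise let $v'$ and $v''$ be the two, possibly missing, children of $v$. Split $B$ into classes $B_1,B_2,\dots$ according to the values of the polynomials on $Z_v$, and place
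\[A(v',B_1),\ A(v'',B_1),\ A(v',B_2),\ A(v'',B_2),\ \dots\]
on consecutive disjoint ranges of grades. Each candidate receives the union of its two lists.

Apply this to the root and all candidates. The tree has $s$ missing children. Each of them contributes one grade to every list and at most $P^D$ grades in total. So we obtain a $(P^{Dh},sP^D,s)$-system. Its \emph{votes} arise by choosing a grade from each list and breaking ties according to a fixed order.

Let $\Pi$ consist of all $(+,\dots,+)$-riffles with $r$ segments and of all elections contained in an election whose votes come from one of these systems. Then $\Pi$ is a domain, all $r$-grade profiles are consistent with it, and the systems are free for it. Given $m$, choose a prime $P\ge m^{1/(Dh)}$ with $P=O(m^{1/(Dh)})$ and keep $m$ of the candidates. This gives $|G(n,m,q)|\ge s^{nm}$ for some $q=O(m^{1/h})$. The bound on $\lambda$ thus follows from Lemma~\ref{lem:compare}(ii), once we have shown that some $(r+1)$-grade profile is inconsistent.

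Fix $t\ge2$. By repeated use of the pigeonhole principle there is a $t'$, independent of $P$, such that any $t'$ candidates include a $t$-set $Y$ on which every node $v$ is either \emph{constant} or \emph{injective}. This means that the restrictions to $Z_v$ of the polynomials in $Y$ are all equal or pairwise different. Define $u(v)=0$ if $v$ is missing or injective, and $u(v)=1+u(v')+u(v'')$ if $v$ is constant.

We claim that the votes of $A(v,B)$ induce at most $(u(v)+1)^{|Y'|}$ orders on any $Y'\subseteq Y\cap B$. If $v$ is missing or injective, there is just one order. If $v$ is constant, then $Y'$ lies in one class $B_i$. An order is then determined by the set of candidates that use $A(v',B_i)$ and by the orders on this set and on its complement. Induction and the binomial theorem give the bound $(u(v')+1+u(v'')+1)^{|Y'|}$, as claimed.

At the root we have $u\le r-1$. Otherwise some $r$-subtree would consist of constant nodes, and the polynomials in $Y$ would agree on at least $Dh$ points and be equal. Hence every election in $\Pi$ with $t'$ candidates induces at most $r^t$ orders on some $t$ of them; for the riffles this is clear. On the other hand, one order on $t$ candidates refines at most $(t+1)^r$ ballots with $r+1$ grades. An election that refines the profile of all such ballots on $t'$ candidates therefore induces at least $(r+1)^t/(t+1)^r$ orders on every $t$-set. For large $t$ this exceeds $r^t$, so this profile is inconsistent.
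\end{proof}

\section{Fixed distances}\label{sec:fixed}

In this section $\eps$ is fixed, and $n$ and $m$ grow at arbitrary relative speed.

\begin{theorem}\label{thm:fixed}
For every proper domain $\Pi$ and every $\eps>0$, the limit
\[\rho_\Pi(\eps)=\lim_{n,m\to\infty}p(n,m,\eps)^{1/(nm)}\]
exists. If $\Pi$ has capacity $r$, then $\rho_0(r\eps)\le\rho_\Pi(\eps)\le r\rho_0(\eps)$. In particular, $\rho_\Pi(\eps)/\rho_0(\eps)\to r$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Let $\rho^+(\eps)$ and $\rho^-(\eps)$ be the upper and lower limit, and let $0<\gamma<1$. Both limits are non-decreasing in $\eps$ and at least $\rho_0(\eps)$.

First we show that $\rho^+(\eps)\le\rho^-(\eps+\gamma)$. Fix large $n_0$ and $m_0$, and form disjoint groups of $n_0$ voters and disjoint groups of $m_0$ candidates. They define $B=\lfloor n/n_0\rfloor\lfloor m/m_0\rfloor$ subelections, called blocks, which are independent under IC.

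Let $\delta(E,E')\le\eps$ with $E'\in\Pi$, and apply the same random permutations of voters and of candidates to $E$ and $E'$. Their distance within a block is an average of indicator variables, one for each voter and pair of candidates, and it has mean at most $\eps$. Two indicators with different voters and disjoint pairs have covariance $O(1/n+1/m)$. The other pairs of indicators make up a fraction of at most $1/n_0+4/m_0$ and have covariance at most $1/4$. For large $n$ and $m$, Chebyshev's inequality shows that the distance within a block exceeds $\eps+\gamma$ with probability at most $\tau=(1/n_0+4/m_0)/\gamma^2$.

All blocks of $E'$ belong to $\Pi$. By Markov's inequality, with probability at least $1/2$ all but $2\tau B$ blocks of $E$ are $(\eps+\gamma)$-close to $\Pi$. Since IC is invariant under permutations,
\[\tfrac12\,p(n,m,\eps)\le2^B\,p(n_0,m_0,\eps+\gamma)^{(1-2\tau)B}.\]
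Take $nm$-th roots and let $n,m\to\infty$. Then let $n_0,m_0\to\infty$ along a sequence that attains $\rho^-(\eps+\gamma)$.

Next we show that a small decrease of $\eps$ costs little. Let $u=\lceil\gamma n\rceil$. Let $A$ be the event that the first $n-u$ votes are within $(1-\gamma)\eps n\binom m2$ swaps of the first $n-u$ votes of some $(n,m)$-election $E'\in\Pi$. An $\eps$-close election satisfies $A$ after its $u$ most expensive voters are moved to the end. Hence $\PP(A)\ge2^{-n}p(n,m,\eps)$. Given the first $n-u$ votes and such an $E'$, the last $u$ votes are within distance $\eps/4$ of those of $E'$ with probability $b(u,m,\eps/4)$. In that case, for large $n$, the election is $(1-\gamma/2)\eps$-close to $\Pi$. With the first step we get
\[\rho^-(\eps)\ge\rho^+\bigl((1-\gamma/2)\eps\bigr)\ge\rho^+(\eps)\,\rho_0(\eps/4)^\gamma.\]
Letting $\gamma\to0$ proves that the limit exists.

For fixed $q\ge r$, inequality~\eqref{eq:union} and Theorem~\ref{thm:templates} give $\rho_\Pi(\eps)\le r\rho_0(\eps+1/q)$. Let $q\to\infty$. For the lower bound, let $r$ divide $m$. Cut each vote into $r$ equal parts and condition on the resulting $r$-grade profile. It has a refinement in $\Pi$, and the orders within the $nr$ parts are independent and uniform. Since $r\eps\cdot nr\binom{m/r}2\le\eps n\binom m2$, we obtain $p(n,m,\eps)\ge b(nr,m/r,r\eps)$. Lemma~\ref{lem:ball} completes the proof.
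\end{proof}

The lower bound is the exact answer for every domain in Example~\ref{ex:classical}.

\begin{theorem}\label{thm:exact}
Let $\Pi$ be a proper domain of capacity $r$. If $r=1$, or if all elections in $\Pi$ are value-restricted, then $\rho_\Pi(\eps)=\rho_0(r\eps)$ for all $\eps>0$.
\end{theorem}

For $r=1$ this is part of Theorem~\ref{thm:fixed}. It remains to prove the upper bound $\rho_0(2\eps)$ for the domain of all value-restricted elections, to which consistency refers in the rest of this section. We first show that its templates can be given a special form. Two cells of the same voter \emph{cross} if their lists are $\{y_1,y_3\}$ and $\{y_2,y_4\}$ with $y_1<y_2<y_3<y_4$.

\begin{lemma}\label{lem:uncross}
Fix $q$ and $\gamma>0$. As $n,m\to\infty$, the set $G(n,m,q)$ is covered by $4^{\gamma nm}e^{o(nm)}$ templates of width two without crossing cells.
\end{lemma}

\begin{proof}
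For $y_1<y_2<y_3<y_4$, let $g^*$ be the profile whose $32$ voters give two candidates $a,a'$ grades in $\{y_1,y_3\}$ and three candidates $b_1,b_2,b_3$ grades in $\{y_2,y_4\}$ in all possible ways. Suppose that a value-restricted election refines $g^*$. Within $\{a,a',b_j\}$, candidate $b_j$ takes all three positions, and each of $a,a'$ is sometimes first and sometimes last. So one of $a,a'$ is never second. It is the same one for two values of $j$, say $a$ for $j=1,2$. A voter who gives $y_2$ to $b_1$, $y_3$ to $a$ and $a'$, and $y_4$ to $b_2$ must then rank both $b_1a'a$ and $aa'b_2$. Hence $g^*$ is inconsistent.

Start with the $e^{o(nm)}$ templates of Theorem~\ref{thm:templates}. For a template $T$, choose a maximal family $J$ of disjoint pairs of crossing cells. If $|J|\le\gamma nm$, fix the grades of these cells in all $4^{|J|}$ ways. This removes all crossings.

Otherwise regard each pair in $J$ as one coordinate with four possible values. We are going to shrink these sets of values. Call a coordinate \emph{active} as long as its set of values allows both grades in each of its two cells. We claim that the consistent profiles shatter only sets of $o(nm)$ active coordinates, uniformly in $T$ and in the sets of values.

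Suppose that $\xi q^4nm$ active coordinates are shattered, for a fixed $\xi>0$. At least $\xi nm$ of them have the same grades $y_1,\dots,y_4$, and at least $\xi n/2$ voters own at least $\xi m/2$ of these each. Each such voter gives at least $(\xi m/2-4)^5$ tuples $(a,a',b_1,b_2,b_3)$ of candidates that come from five different coordinates and have the lists used in $g^*$. For large $n$ and $m$, one of the at most $m^5$ tuples arises from $32$ voters. The $160$ cells involved lie in different active coordinates, so their grades can be prescribed independently. This makes $g^*$ consistent, a contradiction.

Apply Lemma~\ref{lem:cover} three times, each time to the coordinates that are still active. This multiplies the number of cases by $e^{o(nm)}$ and leaves no active coordinate. In each case, reduce the list of every cell in a pair of $J$ to the grades that remain possible. The number of two-element lists drops by at least $|J|>\gamma nm$. Now repeat the procedure with the new templates. It ends after at most $1/\gamma$ rounds.
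\end{proof}

A \emph{bracket word} is a word in which every candidate occurs twice and which has no subsequence $abab$ with $a\ne b$. For such a word $w$, let $D(w)$ be the set of votes obtained by deleting one occurrence of each candidate. Let $I_m$ be the swap distance between a fixed and a uniformly random vote on $m$ candidates. The next proof splits the distance to $D(w)$ along the structure of $w$, as \citet{OuterCD} do for its expectation in group-separable domains.

\begin{lemma}\label{lem:bracket}
Let $w$ be a bracket word on $m$ candidates and let $V$ be a uniformly random vote. Then $2\min_{W\in D(w)}\kappa(V,W)+m$ stochastically dominates $I_m$.
\end{lemma}

\begin{proof}
Denote the minimum by $\kappa_w$. We use induction on $m$, the case $m=1$ being trivial.

If $w=cw'c$, then $c$ is placed first or last. So $\kappa_w=\kappa_{w'}+\min(L,m-1-L)$, where $L$ is the number of candidates above $c$ in $V$. The variable $L$ is uniform on $\{0,\dots,m-1\}$ and independent of $\kappa_{w'}$. For every integer $t\ge0$, at most $t+1$ values of $L$ satisfy $2\min(L,m-1-L)+1\le t$. Hence the left-hand side of this inequality dominates $L$. The claim follows, as $I_m$ is distributed like the independent sum $I_{m-1}+L$.

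Otherwise $w=w'w''$, where $w'$ and $w''$ are bracket words on disjoint non-empty sets $A$ and $B$. Let $X$ count the pairs $(a,b)\in A\times B$ with $V\colon ba$. Then $\kappa_w=\kappa_{w'}+\kappa_{w''}+X$ with independent summands, and $I_m$ is distributed like the independent sum $I_{|A|}+I_{|B|}+X$. The claim follows from $2X\ge X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider one voter in a template of width two without crossings. Represent a candidate $c$ with list $\{y<y'\}$ by the real interval $[y+\eta_c,y'-\eta_c]$, where the numbers $\eta_c\in(1/4,1/2)$ are distinct and are smaller for larger $y'-y$. Represent the candidates with list $\{y\}$ by disjoint intervals inside $(y-1/4,y+1/4)$. Any two of these intervals are nested or disjoint. Reading their endpoints from left to right thus gives a bracket word $w$. Every endpoint is less than $1/2$ away from its grade, so every choice of grades from the lists is refined by a vote in $D(w)$.

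Each template of Lemma~\ref{lem:uncross} yields in this way a set $D(w_1)\times\dots\times D(w_n)$. By (G2), every value-restricted election is within distance $1/q$ of one of these sets. By Lemma~\ref{lem:bracket} and the independence of the votes,
\[p(n,m,\eps)\le4^{\gamma nm}e^{o(nm)}\cdot b\Bigl(n,m,\,2\eps+\frac2q+\frac2{m-1}\Bigr).\]
Take roots and let $n,m\to\infty$. Then let $\gamma\to0$ and $q\to\infty$, using the continuity of $\rho_0$.
\end{proof}

\section{The Mallows model}\label{sec:mallows}

In the Mallows model with reference vote $R$ and dispersion $\phi\in(0,1]$, the votes are independent, and $V$ has probability proportional to $\phi^{\kappa(V,R)}$. Let $E_R=(R,\dots,R)$. Since $E_R$ belongs to every proper domain, $\delta(E,\Pi)\le\delta(E,E_R)$. For capacity one this is asymptotically an equality.

\begin{theorem}\label{thm:mallows}
Let $\Pi$ be a proper domain of capacity $r$, and fix $\gamma>0$. As $n,m\to\infty$, uniformly in $\phi$ and $\eps$, a Mallows election $E$ satisfies
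\[\PP\bigl(\delta(E,\Pi)\le\eps\bigr)\le(r+o(1))^{nm}\cdot\PP\bigl(\delta(E,E_R)\le\eps+\gamma\bigr).\]
If $r=1$, then $\delta(E,E_R)-\delta(E,\Pi)\to0$ in probability, uniformly in $\phi$.
\end{theorem}

\begin{proof}
We first show that $\kappa(V,W)$ stochastically dominates $\kappa(V,R)$ for every fixed vote $W$. If $W\ne R$, there are candidates $a,b$ that are adjacent in $W$ with $W\colon ba$ and $R\colon ab$. Let a star denote the exchange of $a$ and $b$ in a vote. For every $V$ with $V\colon ab$,
\[\kappa(V,W)=\kappa(V^*,W^*)=\kappa(V,W^*)+1=\kappa(V^*,W)+1.\]
Moreover $\kappa(V,R)<\kappa(V^*,R)$, so $V$ is at least as likely as $V^*$. Hence the distance to $W$ dominates the distance to $W^*$. Repeating this step leads to $R$.

By independence, $\delta(E,E')$ dominates $\delta(E,E_R)$ for every fixed $E'$. The inequality now follows from the union bound used for~\eqref{eq:union} and from Theorem~\ref{thm:templates}, with a fixed $q\ge\max(r,1/\gamma)$.

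The code entries of the votes relative to $R$ are independent and lie in $[0,m-1]$. By Hoeffding's inequality, $\delta(E,E_R)$ deviates from its mean $\bar\delta$ by at least $\gamma$ with probability at most $2\exp(-\gamma^2nm/2)$. For $r=1$, the choice $\eps=\bar\delta-2\gamma$ therefore gives $\PP(\delta(E,\Pi)\le\bar\delta-2\gamma)\to0$. As $\gamma$ is arbitrary, the last claim follows.
\end{proof}

\section{Numerical evaluations}\label{sec:num}

Table~\ref{tab:rates} evaluates the limits of Theorem~\ref{thm:exact}. They are $nm$-th roots of probabilities and do not account for the factor $e^{o(nm)}$, which can be large in small elections.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\eps$ & 0.01 & 0.05 & 0.1 & 0.2 & 0.25\\
\midrule
unanimous, single-peaked, single-crossing & 0.037 & 0.18 & 0.34 & 0.62 & 0.73\\
group-separable, value-restricted & 0.073 & 0.34 & 0.62 & 0.96 & 1\\
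\bottomrule
\end{tabular}
\caption{Rounded values of $\rho_\Pi(\eps)$, computed from~\eqref{eq:rho}.}
\label{tab:rates}
\end{table}

The approximation $re^2\eps/2$ from the main theorem is within ten percent of these values for $r\eps\le0.1$. The table also shows that distances to different domains should not be compared directly. On the exponential scale, distance $\eps$ from the group-separable domain is as likely to occur by chance as distance $2\eps$ from the single-peaked domain.

\section{Conclusions and open problems}\label{sec:concl}

In the range of Theorem~\ref{thm:main}, the likelihood of being close to a configuration definable domain depends on the domain only through its capacity, up to a factor $e^{o(nm)}$. At finer polynomial scales and with very many voters, the constant can increase, but only through integer steps whose earliest positions we have determined.

Several questions remain. The condition in Theorem~\ref{thm:main} is sharp in $m$, but we do not claim that the term $n^{1/k}$ is optimal. We also do not know whether the integrality in Theorem~\ref{thm:steps} persists when $n$ is polynomial in $m$, or which combinations of steps can occur in a single domain. For fixed $\eps$, the value of $\rho_\Pi(\eps)$ is determined here only under the assumptions of Theorem~\ref{thm:exact}. Finally, it would be interesting to have comparable results for distances based on deleting voters or candidates, and for the P\'olya urn model.

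\end{document}
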